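\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}{Example}[section]
\newtheorem{defi}{Definition}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Flow Preserving Feedback for the Sabra Shell Model]{Flow Preserving Feedback for the Sabra Shell Model: Admissible Constraints and the Number of Controlled Shells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The sabra shell model imitates the Navier Stokes Equations in the Fourier domain. Its flow can be kept in a closed convex set containing the origin by a feedback in the normal cone, provided that the set is invariant under the resolvent of the viscous operator. In this work we replace these assumptions by one inequality between the resolvent and the projection onto the set. We prove that it is necessary and sufficient for the existence of such a feedback, bounded in the energy norm uniformly over bounded sets of regular data. We then consider bounded forcing and Sobolev balls of order $0\le s\le 1$. We construct an explicit feedback on finitely many shells which keeps the ball exactly invariant. When the nonlinearity does not conserve the norm in question, we determine the least number of shells up to an additive constant. In that case, for the enstrophy ball and small forcing, it is one third of the number of shells below the Kolmogorov wave number, and actuators of arbitrary shape do no better at leading order.
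\end{abstract}

\maketitle

\section{Introduction}
Shell models describe a turbulent flow by one complex velocity for each band of wave numbers. They keep the quadratic nonlinearity and the energy balance of the Navier Stokes Equations, but allow only neighbouring bands to interact. We work with the sabra shell model of \cite{Lv}. Its wave numbers are $k_n=k_0\lambda^n$, where $k_0>0$ and $\lambda>1$, and the controlled equations read
\begin{equation}\label{sabra}
\frac{du_n}{dt}=i(ak_{n+1}u_{n+2}u_{n+1}^*+bk_nu_{n+1}u_{n-1}^*-ck_{n-1}u_{n-1}u_{n-2})-\nu k_n^2u_n+f_n+g_n
\end{equation}
for $n\ge1$, with $u_{-1}=u_0=0$. Here $\nu>0$ is the viscosity, $f$ is the force, $g$ is the control, and the real constants $a,b,c$ satisfy $a+b+c=0$. Constantin, Levant and Titi \cite{CLT} proved global well posedness in $H=l^2(\mathbb C)$. We write $A$ for multiplication by $k_n^2$.

The flow invariance problem asks for a feedback which keeps the solution in a given closed convex set $K$. Barbu and Sritharan \cite{BS} constructed such feedbacks for the Navier Stokes Equations by means of the normal cone to $K$. Biswas and Dharmatti \cite{BD} carried this theory over to \eqref{sabra}. Their Theorem 4.1 gives a bounded $H$-valued feedback when
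\begin{equation}\label{old}
0\in K,\qquad (I+\tau A)^{-1}K\subset K\quad\forall\,\tau>0.
\end{equation}
Without resolvent invariance they work with a normal cone in a larger space. For related fluid equations, Lefter \cite{Le} and Gautam, Kinra and Mohan \cite{GKM} treat general subdifferentials. In the case of a normal cone, optimizing the Yosida parameter in \cite[Hypothesis 2.2 and Remark 2.5]{GKM} leads to
\begin{equation}\label{lefter}
0\in K,\qquad (Ay,y-P_Ky)\ge-C(1+|A^{1/2}y|)\,|y-P_Ky|\quad\forall\,y\in D(A),
\end{equation}
where $P_K$ is the projection onto $K$. Sets with nonempty interior can be handled by the sum theorem of Rockafellar \cite{Ro}. For strong solvability of abstract variational inequalities of Navier Stokes type, see also \cite{Ka}. These works give sufficient conditions.

Our first aim is to find the exact condition. Theorem \ref{main} shows that an $H$-valued feedback in the normal cone, bounded uniformly over bounded sets of regular data, exists if and only if $K$ is \emph{admissible} in the sense of Definition \ref{adm}. Every set satisfying \eqref{old} or \eqref{lefter} is admissible, and so are many sets with empty interior which satisfy neither. The use of resolvents to prove regularity goes back to Brezis and Stampacchia \cite{BSt}, and our proof of sufficiency uses the Yosida approximation in the manner of \cite{BCP}. To our knowledge the criterion and its necessity are new.

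Our second aim is exact invariance with a finite dimensional control. Finite dimensional feedback is well known to stabilize dissipative systems; see \cite{AT}, and \cite{BD2} for \eqref{sabra}. For invariance, \cite[Theorem 4.3]{BD} keeps the controlled shells close to $K$ in a time averaged sense, assuming that $P_K$ commutes with the restriction to those shells. We consider the balls $|A^{s/2}u|\le\rho$ with $0\le s\le1$, which include both examples of \cite{BD}. For bounded forcing we keep the whole solution in the ball at all times, by a feedback on finitely many shells. When the nonlinearity does not conserve $|A^{s/2}u|$, we find the least number of shells up to an additive constant. If moreover $s=1$ and the forcing is small, controlling every third shell up to the Kolmogorov scale is asymptotically optimal among all finite dimensional control spaces.

Section 2 collects the notation and the known results that we use. Section 3 contains the characterization of admissible sets, followed by two examples. Section 4 contains three theorems on finite dimensional controllers and an application to the enstrophy. The last section gives a summary and some open questions.

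\section{Functional setting}
We regard $H$ as a real Hilbert space with scalar product $(u,v)=\Re\sum u_nv_n^*$ and norm $|\cdot|$. The canonical unit sequences are denoted by $\phi_n$. For $s\in\mathbb R$, let $V_s$ be the space of sequences with
$$\|u\|_s^2=\sum_{n\ge1}k_n^{2s}|u_n|^2<\infty .$$
We put $V=V_1$ and $\|\cdot\|=\|\cdot\|_1$, and note that $D(A)=V_2$. The embedding $V_s\subset V_r$ is compact for $s>r$. The pairing of $V_{-s}$ with $V_s$ is also written $(\cdot,\cdot)$. For $\tau>0$ let
$$J_\tau=(I+\tau A)^{-1},\qquad A_\tau=AJ_\tau=\tau^{-1}(I-J_\tau).$$
Both $J_\tau$ and $\tau A_\tau$ are symmetric and lie between $0$ and $I$. Following \cite{CLT}, define the real bilinear operator
$$B(u,v)_n=-i(ak_{n+1}v_{n+2}u_{n+1}^*+bk_nv_{n+1}u_{n-1}^*+ak_{n-1}u_{n-1}v_{n-2}+bk_{n-1}v_{n-1}u_{n-2})$$
and put $B(u)=B(u,u)$. Then \eqref{sabra} becomes
\begin{equation}\label{eq}
u'+\nu Au+B(u)=f+g,\qquad u(0)=u^0 .
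\end{equation}

\begin{lem}\textbf{(Properties of $B$)}\label{B}
Let $0\le s\le1$.
\begin{enumerate}
\item $\|B(u,v)\|_{s-1}+\|B(v,u)\|_{s-1}\le C|u|\|v\|_s$. In particular,
\begin{equation}\label{Blip}
\|B(u)-B(v)\|_{s-1}\le C(\|u\|_s+\|v\|_s)|u-v| .
\end{equation}
\item $(B(u,v),v)=0$ for $u\in H$ and $v\in V$.
\item Let $\gamma_s=\lambda^{1-3s}(\lambda^{2s}-1)(c\lambda^{2s}-a)$. If $u\in V_{1+s}$ and $v_n=k_n^su_n$, then
\begin{equation}\label{prod}
-(B(u),A^su)=\gamma_s\sum_{n\ge1}k_n^{1-s}\Im(v_nv_{n+1}v_{n+2}^*).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Each term of $B(u,v)_n$ or $B(v,u)_n$ is bounded by $Ck_n|u||v_j|$ with $|j-n|\le2$. This gives (1). After a shift of indices, the terms of $\sum iB(u,v)_nv_n^*$ form conjugate pairs, which gives (2). The same shifts give
$$-(B(u),A^su)=\sum_{n\ge1}k_{n+1}(ak_n^{2s}+bk_{n+1}^{2s}+ck_{n+2}^{2s})\Im(u_nu_{n+1}u_{n+2}^*).$$
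Since $a+b\lambda^{2s}+c\lambda^{4s}=(\lambda^{2s}-1)(c\lambda^{2s}-a)$, we obtain (3).
\end{proof}

Let $X_s(T)=C([0,T],V_s)\cap L^2([0,T],V_{s+1})$. By \cite[Theorem 2]{CLT}, equation \eqref{eq} has a unique solution in $X_0(T)$ when $u^0\in H$ and $f+g\in L^2([0,T],V_{-1})$. We need two more standard results. The first is in \cite[Chapter II]{Te} and the second in \cite[Chapter III]{Br}.

\begin{thm}\label{lin}
For $y^0\in V_s$ and $h\in L^2([0,T],V_{s-1})$, the problem $y'+\nu Ay=h$, $y(0)=y^0$, has a unique solution. It satisfies
$$\frac12\frac{d}{dt}\|y\|_s^2+\nu\|y\|_{s+1}^2=(h,A^sy),\qquad \|y\|_{X_s(T)}\le C\big(\|y^0\|_s+\|h\|_{L^2([0,T],V_{s-1})}\big),$$
where $C$ depends only on $\nu$.
\end{thm}

We write $S^0$ for the element of least norm of a closed convex set $S$.

\begin{thm}\label{brezis}
Let $\psi:H\to[0,\infty]$ be convex and lower semicontinuous, $\psi(y^0)<\infty$ and $h\in L^2([0,T],H)$. Then $y'+\partial\psi(y)\ni h$, $y(0)=y^0$, has a unique solution in $W^{1,2}([0,T],H)$, and
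$$\psi(y(t))+\int_0^t|y'|^2=\psi(y^0)+\int_0^t(h,y').$$
Two solutions satisfy $|y_1(t)-y_2(t)|\le|y_1(0)-y_2(0)|+\int_0^t|h_1-h_2|$. If $y^0\in D(\partial\psi)$ and $h\in W^{1,1}([0,T],H)$, then for all $0\le r\le t<T$ we have $y(t)\in D(\partial\psi)$ and
$$\frac{d^+y}{dt}(t)=\big(h(t)-\partial\psi(y(t))\big)^0,\qquad \Big|\frac{d^+y}{dt}(t)\Big|\le\Big|\frac{d^+y}{dt}(r)\Big|+\int_r^t|h'| .$$
\end{thm}

\section{Invariant Convex Sets}
In this section $K$ is a nonempty closed convex subset of $H$, and $d_K$ is the distance to $K$. We do not assume that $0\in K$. We begin with the two notions which we shall compare.

\begin{defi}\textbf{Normal Pair.}
For $x\in K$ let $N_K(x)=\{\eta\in H:(\eta,y-x)\le0\ \forall y\in K\}$. A normal pair for the data $(u^0,f)$ consists of
$$u\in W^{1,1}([0,T],H)\cap L^1([0,T],D(A)),\qquad g\in L^1([0,T],H),$$
such that \eqref{eq} holds, $u(t)\in K$ for all $t$, and $g(t)\in-N_K(u(t))$ for a.e.\ $t$.
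\end{defi}

\begin{defi}\textbf{Admissible Set.}\label{adm}
The set $K$ is admissible if there is a nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$ such that
$$\frac{|x-J_\tau x|}{\tau}\le\Phi\Big(\frac{|x-P_KJ_\tau x|}{\tau}\Big)\qquad\forall\,x\in K,\ \tau>0 .$$
\end{defi}

Under \eqref{old} the two quotients coincide, so we can take $\Phi(r)=r$.

Define $\Psi(x)=\frac12\|x\|^2$ on $K\cap V$ and $\Psi=+\infty$ elsewhere. When $K\cap V\ne\emptyset$, put $M=\partial\Psi$. Then $M$ is maximal monotone, and $M-k_1^2I$ is monotone. Hence $M^{-1}$ is single valued and Lipschitz on all of $H$. We always have $Ax+N_K(x)\subset Mx$ for $x\in K\cap D(A)$. The next lemma relates admissibility to the stationary problem.

\begin{lem}\label{stat}
The set $K$ is admissible if and only if there is a nondecreasing $\Phi_1:[0,\infty)\to[0,\infty)$ such that for every $h\in H$ some $x\in K\cap D(A)$ satisfies
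\begin{equation}\label{reg}
h-Ax\in N_K(x),\qquad |Ax|\le\Phi_1(|h|).
\end{equation}
If $K$ is admissible, then $M=A+N_K$ and we can take $\Phi_1=\Phi$.
\end{lem}

\begin{proof}
Let $K$ be admissible and $h\in H$. The map $x\mapsto P_K(J_\tau x+\tau h)$ is a strict contraction of $K$. Its fixed point $x_\tau$ satisfies
$$h-A_\tau x_\tau\in N_K(x_\tau),\qquad |x_\tau-P_KJ_\tau x_\tau|\le\tau|h| .$$
By admissibility, $|AJ_\tau x_\tau|\le\Phi(|h|)$. So along a sequence $\tau\to0$, the vectors $J_\tau x_\tau$ converge to some $x$, weakly in $D(A)$ and strongly in $H$. Then $x_\tau\to x\in K$ and $A_\tau x_\tau\rightharpoonup Ax$. Passing to the limit in $(h-A_\tau x_\tau,y-x_\tau)\le0$, $y\in K$, gives \eqref{reg} with $\Phi_1=\Phi$.

Now assume \eqref{reg}. Then $A+N_K$ is onto. It is contained in $M$, and $M^{-1}$ is single valued, so $M=A+N_K$. Fix $x\in K$ and $\tau>0$, and put
$$y=P_KJ_\tau x,\qquad R=1+|x-y|/\tau,\qquad h=J_\tau(x-y)/\tau .$$
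Then $|h|\le R$ and $h-A_\tau y=(J_\tau x-y)/\tau\in N_K(y)$. For $\mu>0$ let
$$v=(I+\mu M)^{-1}y,\qquad w=y-v,\qquad \beta=\beta(\mu)=|w|/\mu .$$
We have $w/\mu-Av\in N_K(v)$ and $|Av|\le\Phi_1(\beta)$. We test the normal vector at $v$ with $y$, and the normal vector at $y$ with $v$. This gives
$$\mu\beta^2\le(Av,w),\qquad (A_\tau y,w)\le R\mu\beta .$$
Since $A_\tau v=Av-\tau A_\tau Av$ and $(A_\tau w,w)\ge\tau|A_\tau w|^2$, we also have
$$(A_\tau y,w)=(Av,w)-\tau(Av,A_\tau w)+(A_\tau w,w)\ge\mu\beta^2-\frac\tau4|Av|^2 .$$
Therefore
\begin{equation}\label{beta}
\mu\beta(\beta-R)\le\frac\tau4\Phi_1(\beta)^2 .
\end{equation}

The function $\beta(\mu)$ is continuous by the resolvent identity. It tends to $0$ as $\mu\to\infty$, because $|w|\le2|y-M^{-1}0|$. By \eqref{beta} it cannot equal $2R$ for $\mu\ge\mu_0:=\tau(1+\Phi_1(2R)^2)$. Hence $\beta(\mu_0)<2R$. Taking $\mu=\mu_0$ we get
$$|A_\tau x|\le|Av|+\frac{|x-v|}{\tau}\le\Phi_1(2R)+R+2R\big(1+\Phi_1(2R)^2\big).$$
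The right side is nondecreasing in $R$, so $K$ is admissible.
\end{proof}

We can now prove the main theorem. For the necessity part, we steer the flow arbitrarily close to a given stationary state with forces which stay bounded in $W^{1,1}$. The bound on the controller then passes to the stationary problem.

\begin{thm}\label{main}
Let $K\subset H$ be nonempty, closed and convex, and let $T>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $K$ is admissible.
\item[(b)] $K\cap D(A)\neq\emptyset$, and for each $R>0$ there is $C_R$ such that all data $u^0\in K\cap D(A)$ and $f\in W^{1,1}([0,T],H)$ with $|Au^0|+\|f\|_{W^{1,1}}\le R$ have a normal pair with $\|g\|_{L^\infty([0,T],H)}\le C_R$.
\item[(c)] Statement (b) holds with $L^1$ in place of $L^\infty$.
\end{enumerate}
In this case the normal pair is unique, and
$$u\in W^{1,\infty}([0,T],H)\cap L^\infty([0,T],D(A))\cap C([0,T],V).$$
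Moreover,
\begin{equation}\label{right}
\frac{d^+u}{dt}+\big(\nu Au+B(u)-f+N_K(u)\big)^0=0\qquad\forall\,t\in[0,T),
\end{equation}
so that $g$ is the feedback
\begin{equation}\label{fb}
g=-P_{N_K(u)}\big(f-\nu Au-B(u)\big).
\end{equation}
If $\Phi$ is affine, then all data $u^0\in K\cap V$ and $f\in L^2([0,T],H)$ have a unique normal pair, and $u',Au,g\in L^2([0,T],H)$.
\end{thm}

\begin{proof}
Each of the three statements implies $K\cap D(A)\ne\emptyset$; for (a) this follows from Lemma \ref{stat}. Fix $x_0\in K\cap D(A)$. Every normal pair gives a solution of
\begin{equation}\label{incl}
u'+\nu Mu+B(u)\ni f .
\end{equation}
Let $u_1,u_2\in W^{1,1}([0,T],H)\cap L^1([0,T],V)$ solve \eqref{incl} with forces $f_1,f_2$. Monotonicity of $M$, \eqref{Blip} and Gronwall's lemma give
\begin{equation}\label{stab}
|u_1(t)-u_2(t)|\le e^{C\int_0^t(\|u_1\|+\|u_2\|)}\Big(|u_1(0)-u_2(0)|+\int_0^t|f_1-f_2|\Big).
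\end{equation}
In particular normal pairs are unique. It is clear that (b) implies (c).

\medskip
\emph{(a) implies (b).} First let $u^0\in K\cap V$ and $f\in L^2([0,T],H)$. Put $R_0^2=1+\|u^0\|^2+\frac2\nu\int_0^T|f|^2$. Consider the closed set of all $v\in C([0,T_0],H)$ with $\sup_t\|v(t)\|\le R_0$. For such $v$, let $u$ solve $u'+\nu Mu\ni f-B(v)$, $u(0)=u^0$. By Theorem \ref{brezis} and Lemma \ref{B},
\begin{equation}\label{ens}
\nu\|u(t)\|^2+\int_0^t|u'|^2\le\nu\|u^0\|^2+2\int_0^t|f|^2+C\int_0^t|v|^2\|v\|^2 .
\end{equation}
So for small $T_0$, depending only on $R_0$, the map $v\mapsto u$ sends this set into itself. By \eqref{Blip} its Lipschitz constant is at most $CR_0T_0$. Hence \eqref{incl} has a local solution. Since $Ax_0\in Mx_0$, Lemma \ref{B}(2) gives
$$\frac12\frac d{dt}|u-x_0|^2\le\big(f-\nu Ax_0-B(u,x_0),u-x_0\big).$$
As $|B(u,x_0)|\le C|u|$, Gronwall's lemma bounds $|u|$. Then \eqref{ens} with $v=u$ and Gronwall's lemma bound $\|u\|$. Thus the solution extends to $[0,T]$.

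By Lemma \ref{stat}, for a.e.\ $t$ we have $u(t)\in D(A)$ and
\begin{equation}\label{Au}
g:=u'+\nu Au+B(u)-f\in-N_K(u),\qquad |Au|\le\Phi\big(\nu^{-1}|f-B(u)-u'|\big).
\end{equation}
This proves the last assertion of the theorem.

Now let $|Au^0|+\|f\|_{W^{1,1}}\le R$. The constant function $u^0$ solves \eqref{incl} with the force $\nu Au^0+B(u^0)$. So \eqref{stab} gives $|u(\delta)-u^0|\le C_R\delta$. Applying \eqref{stab} to $u(\cdot+\delta)$ and $u$, we get $|u(t+\delta)-u(t)|\le C_R\delta$. Hence $|u'|\le C_R$, and \eqref{Au} bounds $Au$ and $g$ in $L^\infty([0,T],H)$ in terms of $R$. This proves (b). Continuity in $V$ follows from $\|z\|^2\le|z||Az|$. Finally $f-B(u)\in W^{1,1}([0,T],H)$ by \eqref{Blip}. So Theorem \ref{brezis} gives \eqref{right}, and \eqref{fb} follows.

\medskip
\emph{(c) implies (a).} Let $r>0$, $|h|\le r$ and $x=M^{-1}h$. In this part $C$ may depend on $r$, but not otherwise on $h$. By Lemma \ref{stat} it suffices to show that $x\in D(A)$, $|Ax|\le C$ and $h-Ax\in N_K(x)$. Put
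$$\psi(y)=\nu\big(\Psi(y)-\Psi(x)-(h,y-x)\big)\ge0 .$$
Then $\partial\psi=\nu(M-h)$ and $0\in\partial\psi(x)$. Since $k_1^2|x-x_0|\le|h-Ax_0|$, the numbers $|x-x_0|$, $\Psi(x)$ and $\psi(x_0)$ are at most $C$.

We first steer the state towards $x$ with a constant force. Let $t_1=T/2$. For $\xi\in H$ let $y_\xi$ solve $y'+\partial\psi(y)\ni\xi$, $y(0)=x_0$, and put $\mathcal S\xi=x-y_\xi(t_1)$. By Theorem \ref{brezis}, the map $\mathcal S$ is Lipschitz on $H$, and
\begin{equation}\label{en}
\psi(y_\xi(t_1))+\int_0^{t_1}|y_\xi'|^2=\psi(x_0)+(\xi,x-x_0)-(\xi,\mathcal S\xi).
\end{equation}
So $\mathcal S$ sends bounded sets of $H$ to bounded sets of $V$. It is therefore compact.

Suppose that $\xi=\sigma\mathcal S\xi$ for some $\sigma>0$, and let $e$ be the right derivative of $y_\xi$ at $t_1$. Monotonicity of $\partial\psi$ gives $(\xi-e,y_\xi(t_1)-x)\ge0$. Since $y_\xi(t_1)-x=-\xi/\sigma$, this implies $|\xi|\le|e|$. The speed of $y_\xi$ is nonincreasing, so \eqref{en} gives
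$$t_1|\xi|^2\le\int_0^{t_1}|y_\xi'|^2\le\psi(x_0)+|\xi||x-x_0| .$$
Thus $|\xi|\le C$, independently of $\sigma$. By Schaefer's fixed point theorem, for each integer $j>2/T$ there is $\xi_j$ with
$$\xi_j=j\mathcal S\xi_j,\qquad|\xi_j|\le C .$$

Next we switch this force off. Let $\chi_j$ equal $1$ on $[0,t_1]$, equal $0$ on $[t_1+1/j,T]$, and be affine in between. Let $u_j$ solve
$$u_j'+\partial\psi(u_j)\ni\chi_j\xi_j,\qquad u_j(0)=x_0 .$$
Theorem \ref{brezis} gives $|u_j'|\le\nu|Ax_0-h|+2|\xi_j|\le C$, and then $\|u_j\|\le C$. Comparing $u_j$ with the stationary solution $x$ from time $t_1$ onwards, we get
\begin{equation}\label{near}
|u_j(t)-x|\le C/j\qquad\forall\,t\in[t_1,T].
\end{equation}
The function $u_j$ solves \eqref{incl} with the force $f_j=\nu h+\chi_j\xi_j+B(u_j)$. By \eqref{Blip}, $\|f_j\|_{W^{1,1}}\le C$. By (c) and \eqref{stab}, there is $g_j$ with $\|g_j\|_{L^1}\le C$ such that $(u_j,g_j)$ is a normal pair for $(x_0,f_j)$. Thus
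$$u_j'+\nu Au_j=\nu h+\chi_j\xi_j+g_j .$$

Denote the mean over $[t_1,T]$ by a bar. By \eqref{near}, $\bar u_j\to x$ and $\nu A\bar u_j-\bar g_j\to\nu h$ in $H$. Along a subsequence $\bar g_j\rightharpoonup\bar g$ with $|\bar g|\le C$. Hence $x\in D(A)$, $\nu Ax=\nu h+\bar g$ and $|Ax|\le C$. For $y\in K$ we have $(g_j,y-u_j)\ge0$ a.e., so $(\bar g_j,y-x)\ge-C/j$ by \eqref{near}. In the limit, $h-Ax=-\bar g/\nu\in N_K(x)$, as required.
\end{proof}

The next lemma gives a convenient test for admissibility. It also shows that the earlier hypotheses are covered.

\begin{lem}\label{test}
Suppose that $0\in K$ and that, for some $\theta\in[0,1)$ and $C\ge0$,
\begin{equation}\label{angle}
d_K(J_\tau x)\le\theta|x-J_\tau x|+C\tau(1+\|J_\tau x\|)\qquad\forall\,x\in K,\ \tau>0 .
\end{equation}
Then $K$ is admissible with an affine $\Phi$. Each of \eqref{old} and \eqref{lefter} implies \eqref{angle} with $\theta=0$.
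\end{lem}

\begin{proof}
Put $y=J_\tau x$ and $r=|x-P_Ky|/\tau$. By \eqref{angle}, $(1-\theta)|Ay|\le r+C(1+\|y\|)$. Since $|P_Ky|\le|y|$, we have $(1+\tau k_1^2)|y|\le|x|\le\tau r+|y|$. So $\|y\|^2\le|y||Ay|\le k_1^{-2}r|Ay|$. Young's inequality now gives $|Ay|\le C'(1+r)$.

The last assertion is clear for \eqref{old}. For \eqref{lefter} it follows from
$$d_K(y)^2\le(y-x,y-P_Ky)=-\tau(Ay,y-P_Ky).\qedhere$$
\end{proof}

We end the section with two examples. The first needs $\theta>0$ in general. The second uses both directions of Theorem \ref{main}.

\begin{ex}\textbf{Coupled Shells:}
Let $\Pi_N$ be the truncation to the first $N$ shells, and fix $l\ge1$. If $0\in K$ and $\Pi_{jl}K\subset K$ for all $j\ge1$, then $K$ is admissible. In particular, each successive block of $l$ shells may be subject to an arbitrary closed convex constraint containing the origin.
\end{ex}

Let $\kappa_j=k_{(j-1)l+1}$ and $\beta_j=(1+\tau\kappa_j^2)^{-1}$. For $x\in K$, the vector
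$$y=\sum_{j\ge1}(\beta_j-\beta_{j+1})\Pi_{jl}x$$
lies in $K$, because the coefficients are nonnegative with sum at most $1$. For $n$ in the $j$th block we have $y_n=\beta_jx_n$, and so
$$|(y-J_\tau x)_n|=\frac{\tau(k_n^2-\kappa_j^2)|x_n|}{(1+\tau k_n^2)(1+\tau\kappa_j^2)}\le(1-\lambda^{2-2l})|(x-J_\tau x)_n| .$$
Thus \eqref{angle} holds with $\theta=1-\lambda^{2-2l}$ and $C=0$.

Already $K=\{u:u_{2j-1}=u_{2j}\ \forall j\}$ lies outside the earlier conditions. It has empty interior and clearly violates \eqref{old}. For $y=(1+t)\phi_{2j-1}+(1-t)\phi_{2j}$ we have
$$(Ay,y-P_Ky)=tk_{2j-1}^2\big(1+t-\lambda^2(1-t)\big).$$
For a small fixed $t>0$ this is negative and of order $k_{2j}^2$, while the right side of \eqref{lefter} is $O(k_{2j})$. So \eqref{lefter} fails too.

\begin{ex}\textbf{Distance from a Power Law:}
Let $\lambda^{-2}<q<1$, $0\le s\le1$ and $\rho>0$. The set
$$K=\Big\{u\in H:\sum_{n\ge1}k_n^{2s}|u_{n+1}-qu_n|^2\le\rho^2\Big\}$$
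is admissible if and only if $s<1$. The value $q=\lambda^{-1/3}$ corresponds to Kolmogorov scaling.
\end{ex}

Put $(Lu)_n=k_n^s(u_{n+1}-qu_n)$. Then $L^*L$ maps $V_{r+2s}$ boundedly into $V_r$ for every $r$. By the Lagrange multiplier rule in $V$, a point $x\in K\cap V$ satisfies $h\in Mx$ exactly when
$$Ax+\alpha L^*Lx=h\quad\text{for some }\alpha\ge0\text{ with }\alpha(|Lx|-\rho)=0 .$$
Pairing with $x$ gives $\|x\|^2+\alpha\rho^2=(h,x)$. This bounds $\|x\|$ and $\alpha$ in terms of $|h|$.

Let $s<1$. The equation turns a bound for $x$ in $V_r$ into a bound in $V_{\min(2,r+2-2s)}$. After finitely many steps, $|Ax|\le\Phi_1(|h|)$. Also $\alpha(L^*Lx,y-x)=\alpha(Lx,Ly-Lx)\le0$ for all $y\in K$. So \eqref{reg} holds.

Let $s=1$. Take $x_n=t\lambda^{-2n}$, with $t>0$ chosen so that $|Lx|=\rho$. For $n\ge2$,
$$(L^*Lx)_n=-(q-\lambda^{-2})(1-q)k_n^2x_n .$$
With $\alpha=[(q-\lambda^{-2})(1-q)]^{-1}$, the vector $Ax+\alpha L^*Lx$ is a multiple of $\phi_1$. So $x\in D(M)$. But $x\notin D(A)$, and by Lemma \ref{stat} the set is not admissible.

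\section{Finite Dimensional Controllers}
The feedback \eqref{fb} acts in general on all shells. We now require the control to take values in a finite dimensional real subspace $U$ of $H$, and we denote by $m$ the orthogonal projection onto $U$. The main case is the space $H_\omega$ of sequences supported in a finite set $\omega\subset\mathbb N$. Throughout this section
$$K=\{u\in V_s:\|u\|_s\le\rho\},\qquad 0\le s\le1,\quad\rho>0,$$
and $F\ge0$ is a given bound for the force.

\begin{defi}\textbf{Preserving Space.}
We say that $U$ preserves $K$ if, for every $u^0\in K$ and every measurable $f:[0,\infty)\to H$ with $|f|\le F$, there is $g\in L^2_{loc}([0,\infty),U)$ for which the solution of \eqref{eq} stays in $K$ for all $t\ge0$.
\end{defi}

This definition allows open loop controls, so our lower bounds apply to them as well. For $x\in V_{1+s}$ put
\begin{align*}
p(t,x)&=(f(t)-B(x),A^sx)-\nu\|x\|_{1+s}^2,\\
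\bar p(x)&=F|A^sx|-(B(x),A^sx)-\nu\|x\|_{1+s}^2 .
\end{align*}
Then $p\le\bar p$, and solutions in $X_s(T)$ satisfy
\begin{equation}\label{bal}
\frac12\frac d{dt}\|u\|_s^2=p(t,u)+(g,A^su).
\end{equation}
The control does not enter this balance when $mA^su=0$. This leads us to define
$$\Lambda(U)=\sup\{\bar p(x):x\in V_{1+s},\ \|x\|_s=\rho,\ mA^sx=0\}.$$
In the following theorem, the first part is a tangency obstruction of Nagumo type \cite{Na}. The feedback in the second part is the finite dimensional analogue of the enstrophy controller of \cite{BS,BD}.

\begin{thm}\label{fin}
\begin{enumerate}
\item If $\Lambda(U)>0$, then $U$ does not preserve $K$.
\item Let $U\subset D(A)$ and $\Lambda(U)<0$. Then $U$ preserves $K$. More precisely, for measurable $f$ with $|f|\le F$, the feedback
$$G(t,x)=\begin{cases}-\dfrac{p(t,x)}{|mA^sx|^2}\,mA^sx&\text{if }\|x\|_s=\rho\text{ and }p(t,x)>0,\\[2mm]0&\text{otherwise,}\end{cases}$$
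is well defined and bounded on $[0,\infty)\times(K\cap V_{1+s})$, and $G(t,x)\in-mN_K(x)$. For each $u^0\in K$, equation \eqref{eq} with $g=G(t,u)$ has exactly one solution which stays in $K$ and belongs to $X_s(T)$ for all $T$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $s\le1$, we have $|A^sx|\le k_1^{s-1}\|x\|_{1+s}$. Together with Lemma \ref{B}, this gives for $\|x\|_s,\|y\|_s\le2\rho$
\begin{gather}
\bar p(x)\le C_0-\frac\nu2\|x\|_{1+s}^2,\label{coer}\\
|\bar p(x)-\bar p(y)|+|p(t,x)-p(t,y)|\le C(1+\|x\|_{1+s}+\|y\|_{1+s})\|x-y\|_{1+s}.\label{plip}
\end{gather}

\emph{Proof of (1).} The subspace $\{x\in V_{1+s}:mA^sx=0\}$ is closed and of finite codimension. So its finitely supported elements are dense in it. By \eqref{plip} there is a finitely supported $u^0$ with $\|u^0\|_s=\rho$, $mA^su^0=0$ and $\bar p(u^0)>0$. Put $\eta=A^su^0$ and $f=F\eta/|\eta|$. For every $U$-valued control,
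$$\frac d{dt}(u,\eta)=F|\eta|-(B(u),\eta)-\nu(u,A\eta).$$
The right side is continuous in $t$ and equals $\bar p(u^0)>0$ at $t=0$. Hence $(u(t),\eta)>\rho^2$ for small $t>0$. But $(y,\eta)\le\rho^2$ for all $y\in K$, so the solution leaves $K$.

\medskip
\emph{Proof of (2).} We claim that there is $\delta\in(0,\rho)$ such that
\begin{equation}\label{trans}
\rho\le\|x\|_s\le\rho+\delta,\quad\bar p(x)\ge0\quad\Longrightarrow\quad|mA^sx|\ge\delta .
\end{equation}
Otherwise there are $x_j$ with $\|x_j\|_s\to\rho$, $\bar p(x_j)\ge0$ and $mA^sx_j\to0$. They are bounded in $V_{1+s}$ by \eqref{coer}. Let $y_j$ be the $V_s$-orthogonal projection of $x_j$ onto $U$. Since $\|y_j\|_s^2=(mA^sx_j,y_j)$, we have $y_j\to0$ in $U$. The vectors $x_j'=\rho(x_j-y_j)/\|x_j-y_j\|_s$ compete in the definition of $\Lambda(U)$, and $\|x_j'-x_j\|_{1+s}\to0$. Then \eqref{plip} gives $\Lambda(U)\ge0$, a contradiction.

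By \eqref{trans}, $G$ is well defined and $|G|\le C_0/\delta$. Also $A^sx\in N_K(x)$ when $\|x\|_s=\rho$, so $G(t,x)\in-mN_K(x)$.

\emph{Existence.} Put $\mu=C_0/\delta^2$. For $0<\epsilon<\delta$ consider \eqref{eq} with
$$g=-\alpha_\epsilon(u)\,mA^su,\qquad\alpha_\epsilon(x)=\mu\min\{1,(\|x\|_s-\rho)^+/\epsilon\}.$$
As $U\subset D(A)$, the operator $mA^s$ extends to a bounded map from $V_{s-1}$ to $U$. So all the nonlinear terms are Lipschitz from bounded sets of $V_s$ to $V_{s-1}$. Theorem \ref{lin} and the contraction principle give a solution $u_\epsilon$, which continues as long as $\|u_\epsilon\|_s$ is bounded. By \eqref{bal}, \eqref{coer} and \eqref{trans}, this norm does not increase while it lies in $[\rho+\epsilon,\rho+\delta]$. Hence $u_\epsilon$ is global and $\|u_\epsilon\|_s\le\rho+\epsilon$.

By Theorem \ref{lin}, the $u_\epsilon$ are bounded in $X_s(T)\cap W^{1,2}([0,T],V_{s-1})$. By the Aubin--Lions lemma, along a sequence $\epsilon\to0$, we have $u_\epsilon\to u$ in $L^2([0,T],V_s)$. We may also assume that $\alpha_\epsilon(u_\epsilon)\to\alpha\ge0$ weakly star in $L^\infty(0,T)$. The limit solves \eqref{eq} with $g=-\alpha\,mA^su$, lies in $X_s(T)$ and stays in $K$. Since $\alpha_\epsilon(u_\epsilon)(\rho-\|u_\epsilon\|_s)^+=0$, we get $\alpha=0$ a.e.\ on $\{\|u\|_s<\rho\}$. On $\{\|u\|_s=\rho\}$ the left side of \eqref{bal} vanishes a.e., so $\alpha|mA^su|^2=p(t,u)$ there. Thus $g=G(t,u)$ a.e.

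\emph{Uniqueness.} Let $u_1,u_2$ be two solutions with the same data, and let $g_1,g_2$ be their controls. It suffices to show that they agree for a short time, since the argument can be restarted at any time up to which they agree. Put $Z(t)=\|u_1-u_2\|_{X_s(t)}$ and
$$\ell_i(t)=-\int_0^t(g_i,A^su_i),\qquad \zeta_i(t)=\frac12(\|u^0\|_s^2-\rho^2)+\int_0^tp(r,u_i(r))\,dr .$$
Then $0\le\ell_i'\le C_0$, and $\zeta_i-\ell_i=\frac12(\|u_i\|_s^2-\rho^2)\le0$ by \eqref{bal}. Moreover $\ell_i$ increases only where $\ell_i=\zeta_i$. These facts give Skorokhod's formula \cite{Sk},
$$\ell_i(t)=\max_{0\le r\le t}\zeta_i(r)^+ .$$
So by \eqref{plip} and the Cauchy--Schwarz inequality, $\sup_{[0,t]}|\ell_1-\ell_2|\le o(1)Z(t)$ as $t\to0$.

By \eqref{trans} we can write
$$g_i=-\ell_i'e_i,\qquad e_i=\frac{mA^su_i}{\max\{|mA^su_i|,\delta\}^2}.$$
Here $|e_1-e_2|\le C\|u_1-u_2\|_s$. Also $e_i\in W^{1,2}([0,T],U)$, because $u_i'\in L^2([0,T],V_{s-1})$. An integration by parts gives
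$$\Gamma(t):=\int_0^t(g_1-g_2)=-(\ell_1-\ell_2)(t)e_1(t)+\int_0^t(\ell_1-\ell_2)e_1'-\int_0^t\ell_2'(e_1-e_2).$$
All norms on $U$ are equivalent, so $\sup_{[0,t]}|A\Gamma|\le o(1)Z(t)$. The function $y=u_1-u_2-\Gamma$ solves
$$y'+\nu Ay=-\nu A\Gamma-B(u_1)+B(u_2),\qquad y(0)=0 .$$
Theorem \ref{lin} and \eqref{Blip} give $\|y\|_{X_s(t)}\le C\sqrt t\,Z(t)$. Therefore $Z(t)\le o(1)Z(t)$, and $Z(t)=0$ for small $t$.
\end{proof}

We now count the shells that are needed. With $\log_\lambda^+r=\log_\lambda\max\{r,1\}$, put
$$n_F=\frac1{2-s}\log_\lambda^+\frac{F}{\nu\rho k_0^{2-s}},\qquad n_\rho=\frac1{1+s}\log_\lambda^+\frac{\rho}{\nu k_0^{1+s}} .$$
Below the shell $n_F$ the force can overcome the viscosity, and every shell has to be controlled. Between $n_F$ and $n_\rho$ only the nonlinearity can do so, and one shell in each triad is enough.

\begin{thm}\label{count}
The finite set
$$\omega_*=\{n\ge1:\nu\rho k_n^{2-s}<4F\}\cup\{n=3,6,9,\dots:\nu k_{n-2}^{1+s}<2|\gamma_s|\rho\}$$
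satisfies $\Lambda(H_{\omega_*})<0$. So the feedback of Theorem \ref{fin} on these shells keeps $K$ invariant.

Suppose further that $\gamma_s\ne0$, and let $\mathcal N$ be the least cardinality of a set $\omega$ such that $H_\omega$ preserves $K$. Then
$$n_F+\tfrac13(n_\rho-n_F)^+-C\le\mathcal N\le\#\omega_*\le n_F+\tfrac13(n_\rho-n_F)^++C,$$
where $C$ depends only on $a,c,\lambda$ and $s$.
\end{thm}

\begin{proof}
Let $x\in V_{1+s}$ vanish on $\omega_*$, with $\|x\|_s=\rho$. Put $v_n=k_n^sx_n$, $D=\sum k_n^2|v_n|^2$ and $\kappa=\min\{k_n:n\notin\omega_*\}$. Then $D\ge\kappa^2\rho^2$, and
$$F|A^sx|\le F\kappa^{s-1}D^{1/2}\le\frac{F}{\rho\kappa^{2-s}}D\le\frac\nu4D .$$
Each triad $\{n,n+1,n+2\}$ contains a multiple $j$ of $3$. Its term in \eqref{prod} vanishes unless $j\notin\omega_*$, and in that case $\nu k_n^{1+s}\ge\nu k_{j-2}^{1+s}\ge2|\gamma_s|\rho$. Since $|v_{n+2}|\le\rho$, we get
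$$|(B(x),A^sx)|\le\frac\nu2\sum k_n^2|v_n||v_{n+1}|\le\frac\nu2D .$$
Hence $\Lambda(H_{\omega_*})\le-\nu\kappa^2\rho^2/4<0$. The first set in $\omega_*$ lies in $[1,n_F+C]$, and the second consists of multiples of $3$ in $[1,n_\rho+C]$. This gives the upper bounds.

Now let $H_\omega$ preserve $K$. By Theorem \ref{fin}, $\Lambda(H_\omega)\le0$. If $n\notin\omega$, the choice $x=\rho k_n^{-s}\phi_n$ gives $Fk_n^s\rho\le\nu k_n^2\rho^2$. So $\omega$ contains every shell $n<n_F$.

If $n,n+1,n+2\notin\omega$, we take $v$ supported on these three shells, with each modulus equal to $\rho/\sqrt3$. We choose the phases so that \eqref{prod} is as large as possible. This gives
$$3^{-3/2}|\gamma_s|k_n^{1-s}\rho^3\le\nu\lambda^4k_n^2\rho^2 .$$
So $\omega$ meets every triad with $1\le n\le n_\rho-C$. There are at least $\frac13(n_\rho-n_F)^+-C$ disjoint such triads in $[n_F,\infty)$. This gives the lower bound.
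\end{proof}

One might hope to reduce the dimension of $U$ with actuators which are spread over many shells. For the enstrophy we show that nothing is gained at leading order. The reason is that the cubic form in \eqref{prod} cannot be small on a subspace of low codimension. The following lemma is a quantitative variant of Tao's slice rank argument for diagonal tensors \cite{Tao}. As in that argument, we choose a vector with many large coordinates and contract the form with it.

\begin{lem}\label{slice}
Let $N\ge3$ and $\Theta(v)=\sum_{n=1}^{N-2}\Im(v_nv_{n+1}v_{n+2}^*)$ on $\mathbb C^N$. Let $W$ be a real subspace of codimension at most $d$ on which $|\Theta(v)|\le\epsilon|v|^3$. If $0<\delta:=26\epsilon\sqrt N<1$, then
$$3d\ge2N-4-\frac{5N}{\ln(1/\delta)} .$$
\end{lem}

\begin{proof}
Identify $\mathbb C^N$ with $\mathbb R^{2N}$, and let $w$ be an extreme point of $W\cap[-1,1]^{2N}$. At most $d$ real coordinates of $w$ lie in $(-1,1)$. Indeed, any $d+1$ coordinates support a nonzero vector of $W$, along which we could otherwise move in both directions. So the set $E=\{n:2\le n\le N-1,\ |w_n|\ge1\}$ satisfies
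$$r:=2\#E\ge2N-4-d .$$
If $r\le2d$ we are done. Assume that $r>2d$; in particular $w\ne0$.

Write the part of $\Theta(w+z)$ which is quadratic in $z$ as
$$\frac12(Sz,z)=\sum_{n=1}^{N-2}\Im\big(w_nz_{n+1}z_{n+2}^*+z_nw_{n+1}z_{n+2}^*+z_nz_{n+1}w_{n+2}^*\big),$$
where $S$ is a real symmetric matrix. Since $|w_n|\le\sqrt2$, the norm of $S$ is at most $6\sqrt2<9$. With $\hat w=w/|w|$ we have
$$(Sz,z)=|w|\big(\Theta(z+\hat w)-\Theta(z-\hat w)-2\Theta(\hat w)\big).$$
So $|(Sz,z)|\le18\epsilon\sqrt{2N}\le\delta$ for all unit vectors $z\in W$. By the min-max principle, $S$ has at most $d$ eigenvalues above $\delta$ and at most $d$ below $-\delta$. Hence the product of its $r$ largest singular values is at most $9^{2d}\delta^{r-2d}$.

Split $S$ into $2\times2$ blocks $S_{ij}$ indexed by shells. Then $S_{ij}=0$ for $|i-j|>2$. The block $S_{n-1,n+1}$ represents the bilinear form $\Im(z_{n-1}w_nz_{n+1}^*)$, so its determinant has modulus $|w_n|^2$. Consider the submatrix with block rows $n-1$ and block columns $n'+1$, where $n,n'\in E$. Its blocks vanish for $n'>n$. So its determinant has modulus $\prod_{n\in E}|w_n|^2\ge1$.

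A minor of order $r$ is bounded by the product of the $r$ largest singular values. Therefore $1\le9^{2d}\delta^{r-2d}$. As $2d<r\le2N$, this gives $(r-2d)\ln(1/\delta)\le2N\ln9\le5N$, and the lemma follows.
\end{proof}

\begin{thm}\label{any}
Let $s=1$ and $a\ne c\lambda^2$. Every finite dimensional real subspace $U\subset H$ which preserves $K$ satisfies
$$\dim_{\mathbb R}U\ge\tfrac23n_\rho-C\sqrt{n_\rho},$$
where $C$ depends only on $a,c$ and $\lambda$. If $F\le\nu\rho k_0$, then $H_{\omega_*}$ preserves $K$ and has real dimension at most $\frac23n_\rho+C$.
\end{thm}

\begin{proof}
The assumption means that $\gamma_1\ne0$. The second assertion is Theorem \ref{count} with $n_F=0$. For the first we may assume that $n_\rho$ is large, since bounded values are covered by enlarging $C$. Put
$$N=\lfloor n_\rho-\sqrt{n_\rho}\rfloor,\qquad W=\{v\in\mathbb C^N:mA^{1/2}v=0\},$$
where $v$ is extended by zero. The codimension of $W$ is at most $\dim_{\mathbb R}U$. By Theorem \ref{fin}, $\Lambda(U)\le0$. We apply this to $x=\pm A^{-1/2}v$, with $v\in W$ and $|v|=\rho$. By \eqref{prod} we get $|\gamma_1||\Theta(v)|\le\nu k_N^2\rho^2$. So Lemma \ref{slice} applies with
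$$\epsilon=\frac{\nu k_N^2}{|\gamma_1|\rho}\le|\gamma_1|^{-1}\lambda^{-2\sqrt{n_\rho}} .$$
For large $n_\rho$ we have $\ln(1/\delta)\ge\sqrt{n_\rho}\ln\lambda$. The lemma then gives $3\dim_{\mathbb R}U\ge2n_\rho-C\sqrt{n_\rho}$.
\end{proof}

\begin{ex}\textbf{Enstrophy and the Kolmogorov Scale:}
Take the usual three dimensional parameters $\lambda=2$, $a=1$, $b=c=-\frac12$. Let $K=\{\|u\|\le\rho\}$, with $\rho>\nu k_0^2$ and $F\le\nu\rho k_0$.
\end{ex}

The constraint says that the rate of energy dissipation $\nu\|u\|^2$ never exceeds $\varepsilon=\nu\rho^2$. The corresponding Kolmogorov wave number is $k_\eta=(\varepsilon/\nu^3)^{1/4}=(\rho/\nu)^{1/2}$, so $n_\rho=\log_2(k_\eta/k_0)$. Here $\gamma_1=-9/4\ne0$. By Theorem \ref{count}, the least number of shells which can enforce the constraint is
$$\tfrac13\log_2(k_\eta/k_0)+O(1).$$
By Theorem \ref{any}, the least number of real actuators of arbitrary shape is asymptotic to $\frac23\log_2(k_\eta/k_0)$ as $k_\eta/k_0\to\infty$.

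\section{Conclusion}
We have characterized the closed convex sets in which the sabra flow can be kept by an $H$-valued feedback in the normal cone, bounded uniformly over bounded sets of regular data. The condition involves only $K$ and $A$. It does not depend on the viscosity, the time horizon or the coefficients $a,b,c$. The uniformity of the bound is used in the proof of necessity, and we make no claim about the problem without it.

For Sobolev balls of order $0\le s\le1$ and bounded forcing, we have obtained exact invariance with a feedback on finitely many shells, which acts only on the sphere $\|u\|_s=\rho$. When $\gamma_s\neq0$, the number of shells is optimal up to an additive constant. If in addition $s=1$ and the forcing is small, the dimension is asymptotically optimal among all control spaces.

Some questions remain open. Theorem \ref{fin} does not decide the case $\Lambda(U)=0$. We do not know the true size of the error term in Theorem \ref{any}, nor the least number of arbitrary actuators when $s<1$. It would also be interesting to treat nonconvex constraints, such as bounds on the signed helicity $\sum(-1)^nk_n|u_n|^2$.

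\end{document}
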